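# Sort by Laxity: Global Fixed-Priority Scheduling with Extra Speed and Extra Processors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under global fixed-priority scheduling, recurrent real-time tasks are ranked once, and the highest-ranked active tasks occupy the processors. Ranking by deadline is known to need a speedup of about 3 against an optimal scheduler. We ask what the *best* ranking needs when it runs on $m$ identical processors and the optimal scheduler runs on $M$, where $2\le M\le m$. Tasks are sequential and preemptive, and have arbitrary deadlines. Let $\varphi=(1+\sqrt5)/2$.

For sporadic and periodic tasks, sorting by deadline minus a fixed multiple of the execution time needs a speedup of at most $\max\{1+(M-1)/m,\ \varphi^2M/m\}$. For periodic tasks with offsets, no priority assignment improves this bound by more than $\varphi^2/(m+1)$. Hence, for such tasks and $m=M\to\infty$, the optimal speedup factor is $(3+\sqrt5)/2$, and the DkC heuristic attains it. For both task models and $m\ge\varphi M+1$, the optimal factor is exactly $1+(M-1)/m$. Without extra speed, $\Theta(M\log\Lambda/\log\log\Lambda)$ processors are necessary and sufficient in the worst case, where $\Lambda$ bounds the ratio between relative deadlines.

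## 1 Introduction

A recurrent real-time task $\tau_i$ has a worst-case execution time $C_i$, a relative deadline $D_i$, and a period $T_i$. It is *sporadic* if its jobs arrive at least $T_i$ apart. It is *periodic* if they arrive exactly at the times $O_i+jT_i$, $j=0,1,\dots$, for a given *offset* $O_i$. Deadlines are *implicit* if $D_i=T_i$ for all tasks, *constrained* if $D_i\le T_i$ for all tasks, and *arbitrary* if no relation is assumed.

In global fixed-priority scheduling, the only design decision is the order of the tasks. Chen, von der Brüggen, and Ueter [9] analyzed the deadline-monotonic (DM) order for arbitrary-deadline sporadic tasks on $M$ processors. They placed its speedup factor between $3-3/(M+1)$ and $3-1/M$, and observed that no order with a better factor was known for constrained or arbitrary deadlines.

Their lower bound defeats one particular order. It leaves open how much of the loss comes from DM and how much comes from fixing priorities at all. We study this question by proving lower bounds for *every* order, together with upper bounds for a simple rule. We also let the fixed-priority scheduler use $m\ge M$ processors, since adding processors is often easier than making them faster.

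### 1.1 Related Work

On one processor, the exact speedup factor of fixed priorities for constrained-deadline sporadic tasks was found by Davis et al. [11]. On multiprocessors, Baruah and Fisher [6] proved the bound $2+\sqrt3$ for DM. It was lowered to $3-1/M$ in [5] for constrained deadlines and in [9] for arbitrary deadlines. For implicit deadlines, Andersson [2] obtained the upper bound $(3+\sqrt5)/2$ with a slack-monotonic rule.

Andersson and Jonsson [3] proposed to sort implicit-deadline tasks by $T_i-\kappa C_i$, where

$$\kappa=\frac{m-1+\sqrt{5m^2-6m+1}}{2m}. \tag{1}$$

Davis and Burns [10] extended this rule to $D_i-\kappa C_i$, named it DkC, and found it effective in experiments. We know of no published speedup bound for DkC with constrained or arbitrary deadlines.

Global earliest-deadline-first (EDF) scheduling assigns priorities to jobs rather than tasks. Phillips et al. [16] proved that speedup $2-1/M$ suffices for EDF. Lam and To [13] generalized this to $1+(M-1)/m$ on $m$ processors.

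We use several existing ideas.

- The backward extension of the analysis window, after which carry-in tasks are known to have progressed at a rate $\rho$, follows [9] and goes back to [6, 16].
- Forced demand is due to Bonifaci et al. [8] and Baruah et al. [5].
- Our first lower bound is a multi-level version of Dhall's effect [12].
- Our second lower bound controls offsets through simultaneous congruences, as in Leung and Whitehead [14]. Encoding a graph by primes attached to pairs of tasks appears in Bar-Noy et al. [4].

### 1.2 Our Contribution

Table 1 summarizes the bounds. Throughout, $\varphi=(1+\sqrt5)/2$, so $\varphi^2=(3+\sqrt5)/2\approx2.618$.

| Processors | Tasks | Lower bound, any priority order | Upper bound |
|---|---|---|---|
| $m=M$ | periodic | $\varphi^2-\frac{\varphi^2}{M+1}$ | $\varphi^2-\frac1M$ |
| $m=M$ | sporadic | not matched here | $\varphi^2-\frac1M$ |
| $m\ge M$ | periodic | $\max\{1+\frac{M-1}{m},\frac{\varphi^2M}{m+1}\}$ | $\max\{1+\frac{M-1}{m},\frac{\varphi^2M}{m}\}$ |
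| $m\ge\varphi M+1$ | sporadic or periodic | $1+\frac{M-1}{m}$ | $1+\frac{M-1}{m}$ |

*Table 1: Speedup bounds proved in this paper, for $M\ge2$. The upper bounds hold for arbitrary deadlines. The lower bounds use only constrained deadlines.*

- For periodic tasks with offsets, we determine the optimal speedup factor up to an additive $O(1/m)$, for all $m\ge M\ge2$. For $m=M\to\infty$, even an exhaustive search over all orders has no better worst case than DkC.
- For sporadic and periodic tasks with $m\ge\varphi M+1$, we determine the factor exactly. It equals the EDF bound of [13].
- For sporadic tasks, we give a polynomial-time schedulability test that comes arbitrarily close to our upper bounds.
- We show that no constant factor of extra processors can replace extra speed, and we find the exact order of growth in the deadline ratio.

We do not determine the optimal factor for *sporadic* tasks when $m$ is close to $M$. Our lower bound in that range uses offsets and exponentially large periods, and it does not transfer to sporadic tasks.

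## 2 System Model, Definitions, and Assumptions

A task set $\mathbf T$ consists of $N$ independent tasks with positive $C_i,D_i,T_i$, either all sporadic or all periodic. Arrival times are nonnegative. We write $U_i=C_i/T_i$ for the utilization and $\delta_i=C_i/\min\{D_i,T_i\}$ for the density. We also write $x^+=\max\{x,0\}$ and $|I|$ for the length of $I$.

A job $J$ of $\tau_i$ that arrives at time $a$ has the *window* $W_J=[a,a+D_i)$. It is *pending* from its arrival until it finishes. A task is *active* while it has a pending job. The jobs of a task run one at a time, in arrival order, and may need less than $C_i$. Preemption and migration are free.

The fixed-priority scheduler has $m\ge2$ processors of speed 1. At each instant it runs the $m$ highest-priority active tasks, or all active tasks if there are fewer.

### 2.1 Resource Augmentation

A task set is *feasible* on a platform if every arrival sequence it permits has a schedule that meets all deadlines when all jobs need their full execution times.

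A speedup $s$ *suffices* for $(M,m)$ if every task set that is feasible on $M$ processors of speed $1/s$ has a priority order that meets all deadlines on $m$ processors of speed 1. If $s$ suffices, so does every larger value. We denote the infimum of the sufficient values by $s^{\rm spo}(M,m)$ for sporadic task sets and by $s^{\rm per}(M,m)$ for periodic task sets.

### 2.2 Definitions and Feasibility Conditions

**Definition 2.1 (laxity and forced demand).** Let $0<\rho\le1$, and suppose that $\delta_i\le\rho$ for all tasks. The *laxity of $\tau_i$ at rate $\rho$* is
$$L_i=D_i-C_i/\rho\ \ge 0 .$$
The *forced demand* of a job $J$ of $\tau_i$ in an interval $I$ is
$$f_\rho(J,I)=\bigl(C_i-\rho\,|W_J\setminus I|\bigr)^+=\rho\,\bigl(|W_J\cap I|-L_i\bigr)^+ .$$
For an arrival sequence, $f_\rho(I)$ is the sum of $f_\rho(J,I)$ over all jobs.

**Lemma 2.2.** *Let $\mathbf T$ be feasible on $M$ processors of speed $1/s$, and let $1/s\le\rho\le1$. Then $\delta_i\le1/s$ for all $i$, and $\sum_iU_i\le M/s$. Moreover, $f_\rho(I)\le M|I|/s$ for every permitted arrival sequence and every interval $I$.*

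*Proof.* A single job requires $C_i\le D_i/s$. Periodic arrivals over a long horizon require $U_i\le1/s$ and $\sum_iU_i\le M/s$. In a feasible schedule, a job $J$ receives at most $\rho|W_J\setminus I|$ work outside $I$. It therefore receives at least $f_\rho(J,I)$ inside $I$. ∎

**Lemma 2.3.** *Consider an arrival sequence of constrained-deadline tasks with $\delta_i\le1/s$. Suppose that, at every instant, the densities of the jobs whose windows contain that instant sum to at most $M/s$. Then all deadlines can be met on $M$ processors of speed $1/s$.*

*Proof.* Serve each job at the constant rate $\delta_i$ throughout its window. Between consecutive window endpoints, McNaughton's wrap-around rule [15] turns these rates into a schedule. ∎

The constant $\kappa$ in Eq. (1) is the positive root of $P(x)=mx^2-(m-1)(x+1)$. Since $P(1)=2-m\le0$ and $P(\varphi-1/m)=(\varphi-1)^2>0$, we have

$$1\le\kappa<\varphi-\frac1m . \tag{2}$$

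The equation $P(\kappa)=0$ also gives

$$m-\frac{m-1}{\kappa}=\frac{m-1}{\kappa^2}=\frac{m}{1+\kappa}. \tag{3}$$

## 3 Schedulability Test by Pushing Both Ends

In this section, we fix $\rho$ with $1/\kappa\le\rho\le1$ and put $\mu=m-(m-1)\rho$. By Eqs. (2) and (3),

$$\rho>\tfrac12\qquad\text{and}\qquad 0<\mu\le(m-1)\rho^2 . \tag{4}$$

We assume that $\delta_i\le\rho$ for all tasks. The tasks are indexed so that $L_1\le\dots\le L_N$, and a smaller index means a higher priority. For later use, we assume only that *at least* $m$ processors are available to these tasks at every instant.

This order creates a difficulty that DM does not have. A higher-priority job may have its deadline arbitrarily far beyond that of the job under analysis. We will charge such a job only for the time in which it helps to fill all processors. Because its laxity is small, its forced demand in a slightly longer interval covers this charge.

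### 3.1 Analysis Window Extension

Suppose that a job of $\tau_k$ is unfinished at its deadline $t_d$. Remove all tasks of lower priority and all jobs that arrive at or after $t_d$. Finitely many jobs remain, and their schedule before $t_d$ is unchanged.

**Definition 3.1 (full and free instants).** An instant is *full* if at least $m$ of the tasks $\tau_1,\dots,\tau_{k-1}$ are running, and *free* otherwise. Let $\mathit{free}(t,t')$ be the amount of free time in $[t,t')$. For $t\le t_d$, the *shortfall* is
$$g(t)=\rho\,(t_d-t)-\mathit{free}(t,t_d).$$

At a free instant, every active task runs.

If $\tau_i$ is active at time $t$, its *activation time* is the smallest $r$ such that $\tau_i$ is active throughout $[r,t]$. All its jobs that arrived before $r$ have finished by $r$. Since $U_i\le\rho$, for every $a\ge r$,

$$\text{the jobs of $\tau_i$ arriving in $[r,a]$ need at most } C_i+\rho(a-r)\text{ time.} \tag{5}$$

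**Lemma 3.2.** *Let $t_a$ be the activation time of $\tau_k$ at $t_d$. Then $g(t_a)>\rho L_k$.*

*Proof.* The unfinished job arrived at $a=t_d-D_k$. At every free instant of $[t_a,t_d)$, task $\tau_k$ runs a job that arrived in $[t_a,a]$. These jobs are not all finished at $t_d$. By Eq. (5),
$$\mathit{free}(t_a,t_d)<C_k+\rho(a-t_a)=\rho\,(t_d-t_a-L_k).\qquad∎$$

We now extend the window to the right by an amount $\theta$. How far we may extend it to the left depends on $\theta$, so the two ends have to be chosen together.

**Definition 3.3 (early and late jobs).** For $\theta\ge0$, a job is *early* if its deadline is at most $t_d+\theta$, and *late* otherwise. Let $b(\theta)$ be the smallest $t$ such that some early job is pending at every instant of $[t,t_d]$. Let
$$K(\theta)=\max\{g(t):\ b(\theta)\le t\le t_d\}.$$

Throughout $[t_a,t_d]$, the oldest pending job of $\tau_k$ has deadline at most $t_d$. Hence $b(\theta)\le t_a$, and Lemma 3.2 gives $K(\theta)>\rho L_k\ge0$.

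**Lemma 3.4.** *There is a $\theta\ge0$ such that $K=K(\theta)$ satisfies*

$$\theta=L_k+\frac{1-\rho}{\rho^2}\,K\ <\ \frac{K}{\rho^2}. \tag{6}$$

*Proof.* The set of early jobs grows with $\theta$ and changes only finitely often. The function $h(\theta)=L_k+\frac{1-\rho}{\rho^2}K(\theta)$ is therefore nonnegative and nondecreasing, and it takes finitely many values. The sequence $0\le h(0)\le h(h(0))\le\cdots$ reaches a fixed point. The strict inequality follows from $L_k<K/\rho$. ∎

From now on we use this $\theta$ and $K$. Choose $t_0\in[b(\theta),t_d]$ with $g(t_0)=K$, and put
$$\Delta=t_d-t_0,\qquad I=[t_0,\ t_d+\theta].$$

### 3.2 Analysis Based on Forced Demand

The *counted work* of an early job is its execution in $[t_0,t_d)$. The counted work of a late job is its execution at the *full* instants of $[t_0,t_d)$.

**Lemma 3.5.** *The total counted work is at least $\mu\Delta+(m-1)K$.*

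*Proof.* The interval $[t_0,t_d)$ contains $\rho\Delta-K$ free time and $(1-\rho)\Delta+K$ full time. At a full instant, at least $m$ running jobs are counted.

At a free instant, some early job is pending, because $t_0\ge b(\theta)$. Its task runs its oldest pending job, which is also early and is therefore counted. The total is at least
$$m\bigl((1-\rho)\Delta+K\bigr)+\rho\Delta-K=\mu\Delta+(m-1)K.\qquad∎$$

**Lemma 3.6.** *The counted work of the early jobs of a task $\tau_i$ is at most their total forced demand in $I$.*

*Proof.* An early job that arrives at or after $t_0$ has its window inside $I$, so its forced demand is $C_i$. It remains to consider the early jobs that arrived before $t_0$. We may assume that one of them is pending at $t_0$. Let $J$ be the last of them to arrive, let $a$ be its arrival time, and let $r$ be the activation time of $\tau_i$ at $t_0$.

Throughout $[r,t_0]$, the oldest pending job of $\tau_i$ is an early job that arrived in $[r,a]$. Hence $b(\theta)\le r$, and so $g(r)\le g(t_0)$. This inequality says that
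$$\mathit{free}(r,t_0)\ge\rho\,(t_0-r).$$
Task $\tau_i$ runs during all of this free time. By Eq. (5), its jobs that arrived in $[r,a]$ have at most
$$C_i+\rho(a-r)-\rho(t_0-r)=C_i-\rho(t_0-a)$$
work left at $t_0$. Since $|W_J\setminus I|\le t_0-a$, this is at most $f_\rho(J,I)$. ∎

The next lemma is the only place where the priority order is used.

**Lemma 3.7.** *The counted work of a late job $J$ is at most $f_\rho(J,I)$.*

*Proof.* Let $J$ belong to $\tau_i$ and arrive at $a<t_d$. Put $t=\max\{a,t_0\}$ and $x=t_d-t$, so that $|W_J\cap I|=x+\theta$.

The counted work of $J$ is at most the amount $y$ of full time in $[t,t_d)$. Since $t\in[t_0,t_d]$, we have two bounds:
$$y\le x\qquad\text{and}\qquad y=(1-\rho)x+g(t)\le(1-\rho)x+K .$$
Combine them with the weights $(2\rho-1)/\rho$ and $(1-\rho)/\rho$. These are nonnegative by Eq. (4) and sum to one. Using Eq. (6) and $L_i\le L_k$, we get
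$$y\le\rho x+\frac{1-\rho}{\rho}K=\rho\,(x+\theta-L_k)\le\rho\,\bigl(|W_J\cap I|-L_i\bigr)\le f_\rho(J,I).\qquad∎$$

**Theorem 3.8.** *Let $m\ge2$ and $1/\kappa\le\rho\le1$, and let $\delta_i\le\rho$ for all tasks. Give higher priority to smaller $D_i-C_i/\rho$, breaking ties arbitrarily. Suppose that at least $m$ processors are available at every instant. If an arrival sequence satisfies*

$$f_\rho(I)\le\bigl(m-(m-1)\rho\bigr)\,|I|\quad\text{for every interval } I, \tag{7}$$

*then all its jobs meet their deadlines.*

*Proof.* Suppose that a deadline is missed. Lemmas 3.5, 3.6, and 3.7, together with Eq. (7), give
$$\mu\Delta+(m-1)K\le f_\rho(I)\le\mu(\Delta+\theta).$$
Thus $(m-1)K\le\mu\theta$. However, Eqs. (6) and (4) give $\mu\theta<\mu K/\rho^2\le(m-1)K$, a contradiction. ∎

Eq. (7) is the forced-demand condition used for global EDF in [5, 8]. Theorem 3.8 shows that, for $\rho\ge1/\kappa$, the same condition suffices for fixed priorities.

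## 4 Speedup Upper Bounds and an Efficient Test

Define
$$\bar s=\max\Bigl\{1+\frac{M-1}{m},\ (1+\kappa)\frac Mm\Bigr\}.$$

**Theorem 4.1.** *Let $M\ge1$ and $m\ge2$. Let $\mathbf T$ be a sporadic or periodic task set with arbitrary deadlines that is feasible on $M$ processors of speed $1/\bar s$. If priorities follow increasing*
$$D_i-\min\{\bar s,\kappa\}\,C_i,$$
*then $\mathbf T$ meets all deadlines on $m$ processors of speed 1.*

*Proof.* Take $\rho=\max\{1/\bar s,1/\kappa\}\le1$. By Eq. (3) and the definition of $\bar s$,

$$\mu=\min\Bigl\{m-\frac{m-1}{\bar s},\ \frac{m}{1+\kappa}\Bigr\}\ge\frac{M}{\bar s}. \tag{8}$$

Lemma 2.2 now gives $\delta_i\le\rho$ and Eq. (7), so Theorem 3.8 applies. ∎

For $m=M$, we have $\bar s=1+\kappa<\varphi^2-1/M$, and the order is exactly DkC with the constant of [3, 10]. For $m-1\ge\kappa M$, we have $\bar s=1+(M-1)/m\le\kappa$. In that case the tasks are sorted by their laxity on the slower reference platform.

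The priority assignment only requires sorting. To certify a given task set, we use the forced-forward demand bound function [5]:
$$\mathrm{ff}_i(t)=\sum_{j\ge0}\min\bigl\{C_i,\ \rho\,(t-L_i-jT_i)^+\bigr\}.$$

**Lemma 4.2.** *For a sporadic task $\tau_i$ with $\delta_i\le\rho$, the largest possible total forced demand of its jobs in an interval of length $t$ is $\mathrm{ff}_i(t)$.*

*Proof.* The value is attained when the jobs arrive periodically and one deadline falls on the right end of the interval.

For the upper bound, let the interval be $[t_1,t_1+t]$. Put $c=C_i/\rho\le T_i$ and $w=t-L_i$. We may assume $w>0$, since otherwise all forced demands are zero. A job that arrives at $a$ has forced demand $\rho\,|[a,a+c]\cap[t_1,t_1+w]|$.

Suppose that $n\ge1$ of these intersections have positive length. They are separated by $n-1$ gaps of length at least $T_i-c$. Their total length is therefore at most
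$$\min\{nc,\ w-(n-1)(T_i-c)\}.$$
The intervals $[jT_i,jT_i+c]$ with $0\le j<n$ cover at least this much of $[0,w]$. The length that they cover is at most $\mathrm{ff}_i(t)/\rho$. ∎

**Theorem 4.3.** *For $M\ge1$, $m\ge2$, and every integer $n\ge1$, the order of Theorem 4.1 has a sufficient schedulability test for sporadic task sets that uses $O(nN\log(2nN))$ arithmetic operations. The test accepts every sporadic task set that is feasible on $M$ processors of speed $1/((1+1/n)\bar s)$.*

*Proof.* Take $\rho$ and $\mu$ as in the proof of Theorem 4.1, and reject if some $\delta_i>\rho$. Following [1, 8], define
$$\mathrm{ff}^*_i(t)=\begin{cases}\mathrm{ff}_i(t)&\text{if } t\le D_i+(n-1)T_i,\\ C_i+U_i(t-D_i)&\text{otherwise.}\end{cases}$$
On each interval $[D_i+jT_i,\ D_i+(j+1)T_i]$, the function $\mathrm{ff}_i$ is convex and grows from $(j+1)C_i$ to $(j+2)C_i$. The linear expression is its chord. Hence $\mathrm{ff}_i\le\mathrm{ff}_i^*\le(1+1/n)\,\mathrm{ff}_i$.

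Accept if $\sum_i\mathrm{ff}^*_i(t)\le\mu t$ for all $t\ge0$. The sum is continuous and piecewise linear with at most $2nN$ breakpoints. It suffices to sweep over the sorted breakpoints and to check the final slope.

An accepted task set is schedulable by Lemma 4.2 and Theorem 3.8. A task set that is feasible at the stated speed is accepted by Lemmas 2.2 and 4.2 and Eq. (8). ∎

The test is also safe for periodic tasks. It ignores offsets, so its acceptance guarantee is only for sporadic tasks.

## 5 Speedup Lower Bounds for All Priority Orders

Both constructions below produce a feasible task set in which whichever task has the lowest priority misses a deadline.

### 5.1 Sporadic and Periodic Tasks

Let $1\le c<M\le m$ and $q\ge2$ be integers, let $n=\lceil m/c\rceil$, and let $1\le s\le q-1$. The task set $\mathbf T^{\rm nest}$ consists of:

- $m$ *short* tasks with $C_i=\dfrac{M-c}{ms}$ and $D_i=T_i=1$;
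- for each level $j=1,\dots,n$, exactly $c$ *long* tasks with $C_i=\dfrac{q^j-q^{j-1}}{s}$, $D_i=q^j$, and $T_i=q^n$.

**Lemma 5.1.** *As a sporadic task set, $\mathbf T^{\rm nest}$ is feasible on $M$ processors of speed $1/s$.*

*Proof.* By Lemma 2.3, the short tasks fit on $M-c$ processors. Give each remaining processor one long task of every level.

By [7], EDF meets all deadlines on such a processor if, in every interval of length $t$, the jobs whose windows lie in the interval need at most $t$ time. Write $t=uq^n+t'$, where $u$ is an integer and $0\le t'<q^n$. At speed $1/s$, these jobs need at most
$$u(q^n-1)+\sum_{j\ge1:\ q^j\le t'}(q^j-q^{j-1})\le t.\qquad∎$$

**Lemma 5.2.** *Suppose that*

$$s<1-\frac1q+\frac{M-c}{m}. \tag{9}$$

*If all tasks of $\mathbf T^{\rm nest}$ arrive periodically from time 0, then every priority order misses a deadline on at most $m$ processors of speed 1.*

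*Proof.* Suppose first that a short task has the lowest priority. At least $m$ long jobs arrive at time 0, and each needs at least $(q-1)/s\ge1$ time. The short task therefore does not run before its first deadline.

Suppose next that a long task of level $j$ has the lowest priority. All $m$ short tasks are active during the first $(M-c)/(ms)$ time units after each integer time. Before its first deadline, the long task thus runs for at most
$$q^j\Bigl(1-\frac{M-c}{ms}\Bigr)<\frac{q^j-q^{j-1}}{s},$$
where the inequality is Eq. (9). ∎

**Theorem 5.3.** *For $2\le M\le m$, both $s^{\rm spo}(M,m)$ and $s^{\rm per}(M,m)$ are at least $1+(M-1)/m$. This holds even for constrained deadlines.*

*Proof.* Given $1\le s<1+(M-1)/m$, apply Lemmas 5.1 and 5.2 with $c=1$ and a sufficiently large $q$. ∎

### 5.2 Periodic Tasks with Offsets

We first design a group of jobs that makes one additional lower-priority job miss its deadline. We then choose offsets so that every task eventually meets such a group, while the load stays low at all times.

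**Groups.** Choose positive integers $C,D$ such that $2C<D<\varphi^2C$ and $D-C$ is even. Put $E=(D-C)/2$. Then

$$E<C\qquad\text{and}\qquad (D-C)^2<CD. \tag{10}$$

A *big* task has execution time $C$ and relative deadline $D$. A *small* task has execution time $EC/D$ and relative deadline $E$. For both kinds, execution time divided by deadline is $C/D$.

A *group* consists of $3m$ tasks, numbered $1,\dots,3m$, in three batches. Each batch has a *position*, which is its intended arrival time relative to the group.

| Batch | Tasks | Position | Window |
|---|---|---|---|
| first | $m$ small | $0$ | $[0,E)$ |
| second | $m$ small | $E$ | $[E,2E)$ |
| third | $m$ big | $2E$ | $[2E,2E+D)$ |

The task set $\mathbf T^{\rm off}$ consists of disjoint groups $G_{\ell,x}$, one for each *layer* $\ell\in\mathbb Z/4\mathbb Z$ and each $x\in\{1,\dots,3m\}$. It has $36m^2$ tasks.

**Scenes.** Let $v$ be task number $y$ of $G_{\ell,x}$. The *scene of $v$* consists of $v$ and the group $G_{\ell+1,y}$. In this scene, the members of the group keep their positions. Task $v$ gets position $0$ if it is big and position $2E$ if it is small.

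Two tasks are *linked* if they lie in a common scene. Index all tasks arbitrarily. For linked $\tau_i,\tau_j$ with $i<j$, let $e_{ij}$ be the position of $\tau_j$ minus the position of $\tau_i$ in a common scene. This is well defined. Two tasks of one group have the same positions in all their common scenes, and two tasks of different groups share at most one scene. Note that $|e_{ij}|\le2E<D$. For unlinked tasks, put $e_{ij}=D$.

**Periods and offsets.** For each pair $i<j$, choose a prime $p_{ij}>2D$, all distinct. The period of a task is the product of the primes of all pairs that contain it. In particular, all deadlines are constrained. By the Chinese remainder theorem, we can choose nonnegative integer offsets with
$$O_i\equiv0\quad\text{and}\quad O_j\equiv e_{ij}\pmod{p_{ij}}\qquad\text{for all } i<j.$$
Any arrival times $a_i$ of $\tau_i$ and $a_j$ of $\tau_j$ then satisfy

$$a_j-a_i\equiv e_{ij}\pmod{p_{ij}}. \tag{11}$$

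**Lemma 5.4.** *In $\mathbf T^{\rm off}$, every instant lies in the windows of at most $m+1$ jobs.*

*Proof.* The windows of a single task are disjoint. Suppose that windows of $\tau_i$ and $\tau_j$ overlap, where $i<j$. Their arrival times satisfy $|a_j-a_i|<D$, so $|a_j-a_i-e_{ij}|<2D<p_{ij}$. Eq. (11) forces $a_j-a_i=e_{ij}$. Hence $e_{ij}\ne D$, so the tasks are linked. If they belong to the same group, they belong to the same batch, because the three batch windows are disjoint.

Now consider all tasks that have a window containing a given instant. They are pairwise linked. There are no links between different groups of one layer, and none between layers $\ell$ and $\ell+2$. The tasks therefore lie in one group, or in two groups $G_{\ell,x}$ and $G_{\ell+1,y}$.

In the second case, only task number $y$ of $G_{\ell,x}$ is linked to members of $G_{\ell+1,y}$. In both cases, all but at most one of the tasks lie in a single batch. ∎

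**Lemma 5.5.** *Under every priority order, $\mathbf T^{\rm off}$ misses a deadline on $m$ processors of speed 1.*

*Proof.* Let $v$ be the lowest-priority task, and let $o_i$ be the position of $\tau_i$ in the scene of $v$. We first show that this scene occurs. Consider the congruences
$$t\equiv O_i-o_i\pmod p$$
for all $\tau_i$ in the scene and all primes $p$ dividing $T_i$. The prime $p_{ij}$ divides only $T_i$ and $T_j$. If both tasks are in the scene, their two congruences agree, because $O_j-O_i\equiv e_{ij}=o_j-o_i\pmod{p_{ij}}$.

By the Chinese remainder theorem, there is a solution $t$ larger than all offsets. Each $\tau_i$ of the scene then releases a job at $t+o_i$. We measure time from $t$.

Whatever else is pending, the $m$ tasks of a batch stay active after their arrival for at least their execution time. They all have higher priority than $v$. Hence $v$ does not run during
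$$[0,\ EC/D),\qquad [E,\ E+EC/D),\qquad [2E,\ 2E+C)=[D-C,\ D).$$
If $v$ is small, its window $[2E,3E)$ lies inside the last interval, by Eq. (10). If $v$ is big, it runs within its window $[0,D)$ for at most
$$D-C-\frac{2EC}{D}=\frac{(D-C)^2}{D}<C,$$
again by Eq. (10). In either case, $v$ misses its deadline. ∎

**Theorem 5.6.** *For $2\le M\le m$, we have $s^{\rm per}(M,m)\ge\varphi^2M/(m+1)$. This holds even for constrained deadlines.*

*Proof.* Put $s=\frac DC\cdot\frac{M}{m+1}$. Every task of $\mathbf T^{\rm off}$ has density $C/D\le1/s$, and $(m+1)C/D=M/s$. By Lemmas 5.4 and 2.3, the task set is feasible on $M$ processors of speed $1/s$. By Lemma 5.5, speedup $s$ does not suffice. The ratio $D/C$ can be chosen arbitrarily close to $\varphi^2$. ∎

### 5.3 Tightness

**Theorem 5.7.** *Let $2\le M\le m$. The following statements hold for arbitrary deadlines, and also when only constrained deadlines are allowed.*

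1. *If $m-1\ge\kappa M$, and in particular if $m\ge\varphi M+1$, then*
$$s^{\rm spo}(M,m)=s^{\rm per}(M,m)=1+\frac{M-1}{m}.$$
2. *For periodic tasks with offsets,*
$$0\le\max\Bigl\{1+\frac{M-1}{m},\ \frac{\varphi^2M}{m}\Bigr\}-s^{\rm per}(M,m)\le\frac{\varphi^2}{m+1}.$$
3. *For periodic tasks with offsets, $\lim_{M\to\infty}s^{\rm per}(M,M)=(3+\sqrt5)/2$, and DkC attains this limit.*

*Proof.* The condition $m-1\ge\kappa M$ says that the first term of $\bar s$ is at least the second. Part 1 therefore follows from Theorems 4.1 and 5.3.

In Part 2, the first inequality follows from Theorem 4.1 and $1+\kappa<\varphi^2$. The second follows from Theorems 5.3 and 5.6, since $M/m-M/(m+1)\le1/(m+1)$.

Part 3 is the case $m=M$, where the order of Theorem 4.1 is DkC. ∎

## 6 Extra Processors without Extra Speed

Theorem 5.3 shows that, for $M\ge2$, no fixed number of processors suffices at speedup 1. The number needed is governed by the spread of the deadlines.

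**Theorem 6.1.** *Let $M\ge2$. Consider the sporadic, or the periodic, task sets that are feasible on $M$ processors of speed 1 and satisfy $\max_iD_i/\min_iD_i\le\Lambda$. As $\Lambda\to\infty$, the smallest number of speed-1 processors on which each of them has a schedulable priority order is*
$$\Theta\Bigl(M\,\frac{\log\Lambda}{\log\log\Lambda}\Bigr),$$
*with constants independent of $M$.*

*Proof.* For the lower bound, let $r\ge1$ be an integer. Use $\mathbf T^{\rm nest}$ with
$$m=rM,\qquad s=1,\qquad c=\lfloor M/2\rfloor,\qquad q=2r+1.$$
Eq. (9) holds because $(M-c)/m\ge1/(2r)>1/q$. Since $c\ge M/3$, there are at most $3r$ levels, so the deadline ratio is at most $(2r+1)^{3r}$. This is at most $\Lambda$ for some $r=\Omega(\log\Lambda/\log\log\Lambda)$. By Lemmas 5.1 and 5.2, more than $rM$ processors are needed.

For the upper bound, Lemma A.1 in the Appendix shows that $O(M(q+\log\Lambda/\log q))$ processors suffice for every integer $q\ge4$. Take $q=\lceil\log\Lambda/\log\log\Lambda\rceil$. ∎

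## 7 Conclusion

For periodic tasks with offsets on large platforms with $m/M\to\alpha\ge1$, the optimal speedup factor of global fixed-priority scheduling tends to $\max\{1+1/\alpha,\ \varphi^2/\alpha\}$. Sorting by laxity at a suitable rate attains it. The two branches meet at $\alpha=\varphi$. For $m\ge\varphi M+1$, the bound is exact on every finite platform, holds for sporadic tasks too, and coincides with the EDF bound.

For sporadic tasks with $m-1<\kappa M$, our bounds do not meet. Sporadic feasibility constrains all arrival sequences at once, whereas Theorem 3.8 uses only the sequence in which a deadline is missed. Theorem 5.6 shows that an asymptotically better bound for sporadic tasks must use more than the feasibility of that one sequence.

## Appendix: Upper Bound in Theorem 6.1

The proof separates the tasks with very little laxity and counts them by deadline class, a standard device in machine minimization (see, e.g., [16]).

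**Lemma A.1.** *Let $\mathbf T$ be as in Theorem 6.1, let $q\ge4$ be an integer, and put*
$$H=2M+4M\bigl(1+\lfloor\log_{q/2}\Lambda\rfloor\bigr).$$
*Then some priority order schedules $\mathbf T$ on $H+6qM$ processors of speed 1.*

*Proof.* Call a task *tight* if $\delta_i>1-1/q$. Give the tight tasks the highest priorities, in any order.

**Tight tasks.** We claim that at most $H$ tight tasks have a window containing a given instant $t$. A tight task with $T_i\le D_i$ has $U_i>1/2$, so there are at most $2M$ such tasks by Lemma 2.2.

Every other tight task has $D_i-C_i<D_i/q$. Split these tasks into at most $1+\lfloor\log_{q/2}\Lambda\rfloor$ classes, each with deadlines in a range $[x,qx/2)$. Consider a job of such a class whose window contains $t$. Its window meets $[t-x,t+x]$ in length at least $x$, and $D_i-C_i<x/2$. Its forced demand at rate 1 in that interval therefore exceeds $x/2$. By Lemma 2.2, each class has at most $4M$ such jobs. This proves the claim.

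Since $\delta_i\le1$, running every tight job without interruption from its arrival meets its deadline and finishes it by the task's next arrival. By the claim, this uses at most $H$ processors at a time, so it is what the fixed-priority scheduler does. At least $m=6qM$ processors are always left for the other tasks.

**Other tasks.** Put $\rho=1-1/(2q)$. Since $m\ge24$ and $\rho\ge7/8$, we have $(m-1)(\rho+\rho^2)\ge m$, which means $\rho\ge1/\kappa$.

A task that is not tight has $\delta_i\le\rho$ and $D_i-C_i\ge D_i/q$. It also has $C_i/\rho-C_i\le D_i/(2q)$. Its laxity at rate $\rho$ thus satisfies
$$L_i\ge\frac{D_i-C_i}{2}.$$

Given an interval $I$, let $I'$ be the interval with the same center and length $3|I|$. Consider a job $J$ of such a task with $w=|W_J\cap I|>L_i$. Then $|W_J\cap I'|\ge\min\{D_i,2w\}$, and therefore
$$f_1(J,I')\ge\min\{C_i,\ 2w-(D_i-C_i)\}\ge\min\{C_i,\ 2(w-L_i)\}\ge f_\rho(J,I).$$
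Jobs with $w\le L_i$ have $f_\rho(J,I)=0$. By Lemma 2.2 applied to $I'$, the tasks that are not tight have total forced demand at rate $\rho$ in $I$ at most
$$3M|I|\le\bigl(m-(m-1)\rho\bigr)|I|.$$
Order these tasks by $D_i-C_i/\rho$. By Theorem 3.8, they meet all deadlines. ∎
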